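# Heterogeneous Multi-Resource Allocation and the Spectral Radius of the Request Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of mobile resources of several types to demands that each need a subset of the types at a fixed time and place. We show that approximability is governed by the largest eigenvalue $\lambda$ of the graph that joins two types when they may be requested together. For arbitrary starting locations, a greedy algorithm weighted by the Perron eigenvector has ratio $2+\lambda+\epsilon$. For every such graph, no ratio below $1+\lambda$ is possible unless $NP\subseteq BPP$, even if each demand requests at most two types. In particular, the best ratio for $k\ge2$ types lies between $k$ and $k+1$. For a common starting location we obtain ratio $1+\lambda/2+\epsilon$ for every fixed graph, which is optimal under the Small-Set Expansion Hypothesis. We also treat resource augmentation and demands for several units of a type.

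## 1. Introduction

This paper studies how well one can approximate $mRmD$, the allocation problem introduced by Baxter, Keskinocak, and Singh (2022). Resources of $k$ types travel between demands. A demand pays its reward only if one resource of each requested type is present for its whole service interval. For example, a home visit may need a nurse together with a therapist, and an accident may need an ambulance together with a fire engine.

Baxter et al. (2022) gave a $k$-approximation algorithm, two algorithms based on coloring, and a lower bound of order $k^{1/2-\epsilon}$. These algorithms assume that all resources start at the same location. To our knowledge, no approximation ratio has been given for the general problem, in which resources start at different homes or stations. It was also not known which feature of the requests makes coordination difficult.

We show that this feature is an eigenvalue. The *request graph* $G$ has one vertex per type and joins two types if a demand may request both. Let $\lambda$ be the largest eigenvalue of its adjacency matrix. Our main result determines the best approximation ratio for the general problem, for every $G$, to within an additive constant of one. Table 1 summarizes the bounds.

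**Table 1. Summary of results, for every request graph with at least one edge**

| Starting locations | Ratio achieved | No ratio below | Assumption for the lower bound |
|---|---|---|---|
| Arbitrary | $2+\lambda+\epsilon$ (Theorem 3) | $1+\lambda$ (Theorem 1) | $NP\not\subseteq BPP$ |
| Common | $1+\lambda/2+\epsilon$ (Theorem 4) | $1+\lambda/2$ (Theorem 2) | The same, and Small-Set Expansion |

With unrestricted requests we have $\lambda=k-1$, so the best ratio for the general problem is $k+O(1)$. If one support type accompanies each of $k-1$ specialist types, then $G$ is a star and the best ratio is $\sqrt k+O(1)$. For every $G$, allowing different starting locations doubles the coefficient of $\lambda$.

Section 2 reviews related work. Sections 3 and 4 define the problem and its linear relaxation. Section 5 states the hardness results, which are proved in Appendix A. Section 6 gives the algorithms, Section 7 treats multi-unit demands, and Section 8 concludes.

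## 2. Literature Review

The closest work is Baxter et al. (2022). We use their flow formulation and their idea of letting one type follow the route of another. Their coloring algorithms have ratios equal to the chromatic and fractional chromatic numbers of a conflict graph on the requested subsets. If every vertex and edge of $G$ occurs as a request, both numbers exceed the maximum degree of $G$, which can be as large as $\lambda^2$. They also gave a bicriteria algorithm for nearly satisfiable instances. Baxter et al. (2023) studied a two-stage stochastic version.

Synchronized visits have been studied extensively in vehicle routing, mostly with exact and heuristic methods (Bredström and Rönnqvist 2008, Drexl 2012). In robotics, Solovey et al. (2020) gave a 2-approximation for heterogeneous fleets when each reward is collected by a single robot.

With arbitrary starting locations, $mRmD$ contains $k$-dimensional matching: create a resource for each vertex and simultaneous demands for the hyperedges. For large $k$, this transfers the hardness factor $k/(12+\epsilon)$ of Lee et al. (2025) and the factor $k/(4+\epsilon)$ of Hajiaghayi and Mittal (2026). The latter is asymptotically tight for matching, so this reduction cannot give our bound of $k$. Our greedy analysis is in the style of Fisher et al. (1978), with eigenvector weights added.

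Sampling constraints to obtain sparse hard instances goes back to Trevisan (2001). Lee and Manurangsi (2024) and Hajiaghayi and Mittal (2026) use it to obtain instances in which a labeling satisfies only about one constraint per variable. Lemma 3 is a structural form of that statement that allows several labels per variable. Splitting a 2-to-1 constraint into two matchings is standard; see Bhangale and Khot (2022).

## 3. Problem Description

An instance $\mathcal I$ has a set $R$ of $k$ resource types and a set $D$ of demands. There are $l_s^r$ resources of type $r$ at each starting location $s\in S^r$. Demand $d$ has a location, a start time $\tau_d$, a duration $\Delta_d>0$, a reward $w_d\ge0$, and a nonempty request $M_d\subseteq R$. As in Baxter et al. (2022), the travel times $f$ are the same for all types and satisfy the triangle inequality. Let $D^r=\{d:r\in M_d\}$. We may assume $l_s^r\le|D|$.

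Write $d\prec d'$ if $\tau_d+\Delta_d+f_{dd'}\le\tau_{d'}$. A resource starting at $s$ *reaches* $d$ if $f_{sd}\le\tau_d$. By the triangle inequality, $\prec$ is a strict partial order, and a resource that reaches $d$ also reaches every $d'\succ d$.

**Definition 1.** A *route* for a resource of type $r$ is a chain of demands in $D^r$ that the resource reaches. A *solution* assigns a route to each resource. Demand $d$ is *met* if, for every $r\in M_d$, it lies on the route of some resource of type $r$. The maximum total reward of the met demands is $OPT(\mathcal I)$.

**Definition 2.** Let $G$ be a simple graph on $R$. A *$G$-instance* is an instance in which every $M_d$ is a clique of $G$. We write $N(r)$ for the set of neighbors of $r$, $A$ for the adjacency matrix, and $\lambda$ for the largest eigenvalue of $A$.

**Definition 3.** For a positive integer $\beta$, let $\beta\mathcal I$ be the instance with every resource replaced by $\beta$ copies. An *$(\alpha,\beta)$-approximation algorithm* runs in polynomial time and returns a solution of $\beta\mathcal I$ with reward at least $OPT(\mathcal I)/\alpha$. The case $\beta=1$ is an $\alpha$-approximation algorithm.

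## 4. Linear Programming Formulation

For each type $r$, form a network on $S^r\cup D^r$ and a sink. It has an arc $(s,d)$ when $f_{sd}\le\tau_d$, an arc $(d,d')$ when $d\prec d'$, and an arc from every demand to the sink. Let $x^r\ge0$ be a flow in this network. The relaxation is

$$
\begin{aligned}
LP(\mathcal I)=\max\ &\sum_{d\in D}w_dy_d\\
\text{s.t. }\ &x^r(\text{out of }s)\le l_s^r && r\in R,\ s\in S^r,\\
&x^r(\text{into }d)=x^r(\text{out of }d)=y_d && d\in D,\ r\in M_d,\\
&0\le y_d\le1 && d\in D.
\end{aligned}
$$

The model IPM of Baxter et al. (2022) allows the flow through $d$ to exceed $y_d$. Excess flow can bypass $d$ by transitivity. Hence $LP(\mathcal I)$ is at least the value of the relaxation of IPM, and so at least $OPT(\mathcal I)$.

**Lemma 1.** *Given a feasible $(x,y)$ and a type $r$, one can compute in polynomial time a distribution, of polynomial support, over assignments of pairwise disjoint routes to the resources of type $r$. Each $d\in D^r$ lies on a route with probability $y_d$.*

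*Proof.* Replace each demand node by an arc of capacity one. Then $x^r$ lies in an integral flow polytope, so it is a convex combination of polynomially many integral flows. Each of these splits into disjoint routes. ∎

## 5. Complexity Results

Our reductions start from one theorem and one hypothesis.

A *2-to-1 game* is a bipartite multigraph of variables, with $2q$ labels for each left variable and $q$ labels for each right variable. Each edge is a constraint, given by a two-to-one map from left labels to right labels. The *value* of the game is the largest fraction of constraints satisfied by one labeling.

**2-to-1 Games Theorem** (Khot et al. 2017, 2023; Dinur et al. 2018a,b; in the form stated by Fei et al. 2026, Section 1.1). *For every $\theta>0$ there is a $q$ for which it is NP-hard to distinguish games of value at least $1-\theta$ (yes) from games of value at most $\theta$ (no).*

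For a vertex set $S$ in a regular graph, let $\Phi(S)$ be the probability that a random neighbor of a random vertex of $S$ lies outside $S$.

**Small-Set Expansion Hypothesis** (Raghavendra and Steurer 2010). *For every $\theta>0$ there is a $\zeta>0$ for which the following cases are NP-hard to distinguish, given a regular graph on a vertex set $U$. Yes: some set $S$ of $\zeta|U|$ vertices has $\Phi(S)\le\theta$. No: every such set has $\Phi(S)\ge1-\theta$.*

**Theorem 1.** *Fix a graph $G$ with at least one edge, and let $\alpha\beta<1+\lambda$. Unless $NP\subseteq BPP$, there is no $(\alpha,\beta)$-approximation algorithm for $G$-instances, even if $|M_d|\le2$ for all $d$.*

**Theorem 2.** *Fix a graph $G$ with at least one edge, and let $\alpha\beta<1+\lambda/2$. Assume the Small-Set Expansion Hypothesis. Unless $NP\subseteq BPP$, there is no $(\alpha,\beta)$-approximation algorithm for $G$-instances with a common starting location, even if $|M_d|\le2$ for all $d$.*

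*Proof of Theorems 1 and 2.* See Appendix A. ∎

Both proofs use one construction. Resources move along *tracks*, and a demand for two types is a crossing of two tracks. Each track has a price. A resource may leave its track at a crossing, but it can then enter only cheaper tracks of its own type. The reward of a crossing is at most the price drop needed to enter either of its tracks.

In the yes case, each resource stays on one track and serves many crossings. In the no case, the served crossings form almost a forest on the tracks. There is then about one crossing per visited track, and the price drops pay for all of them.

## 6. Approximation Algorithms

Both algorithms use a positive vector $\xi$ and a number $\bar\lambda\ge\lambda$ such that

$$\sum_{s\in N(r)}\xi_s\le\bar\lambda\,\xi_r\qquad\text{for all }r\in R.\tag{1}$$

For any rational $\bar\lambda>\lambda$, the vector $\xi=(\bar\lambda I-A)^{-1}\mathbf 1=\sum_{j\ge0}A^j\mathbf 1/\bar\lambda^{j+1}$ is positive, rational, and satisfies (1). The choice $\xi=\mathbf 1$ and $\bar\lambda=k-1$ is always valid.

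### 6.1. Arbitrary Starting Locations

Call a resource *free* until it is dispatched. Call a demand $d$ *open* if it has not been served and, for every $r\in M_d$, some free resource of type $r$ reaches $d$.

**Algorithm Greedy.** While some demand is open:

1. Choose a type $r$ and a nonempty chain $P\subseteq D^r$ of open demands that maximize $w(P)/\xi_r$.
2. For each type $s$ requested on $P$, dispatch a free resource of type $s$ that reaches the first demand of $P\cap D^s$. Give it the route $P\cap D^s$.
3. Mark the demands of $P$ as served.

**Algorithm Greedy Description:** Each iteration forms one team. Its members come from their own locations and join when they are first needed. The resources in Step 2 exist because the demands of $P$ are open. There are at most $|D|$ iterations, and each solves $k$ longest-path problems in acyclic graphs.

**Theorem 3.** *On $\beta\mathcal I$, Algorithm Greedy obtains reward at least $LP(\mathcal I)\big/\big(1+(1+\bar\lambda)/\beta\big)$. In particular, it is a $(2+\bar\lambda)$-approximation algorithm for $G$-instances.*

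*Proof.* Let $(x,y)$ be optimal for $LP(\mathcal I)$, and let $S$ be the set of served demands. Draw routes for the resources of $\mathcal I$ by Lemma 1. For a resource $u$ of $\beta\mathcal I$, let $P_u$ be the route drawn for its original. Let $O_u$ be the set of demands that are open at the start of the iteration that dispatches $u$. Set $O_u=\emptyset$ if $u$ is never dispatched. These sets do not depend on the drawn routes.

Consider $d\notin S$. At termination $d$ is not open, so it stopped being open, or never was. If $y_d>0$, it was open initially. It then closed in an iteration that dispatched, for some $s\in M_d$, the last free resource of type $s$ that reaches $d$. Hence $d\in O_u$ for every resource $u$ of type $s$ that reaches $d$. With probability $y_d$, exactly $\beta$ of these resources have $d\in P_u$. Therefore

$$\beta\sum_{d\notin S}w_dy_d\le\sum_u\mathbb E\,[w(P_u\cap O_u)].$$

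Suppose that $u$ has type $s$ and is dispatched in the iteration that chooses $(r,P)$. The set $P_u\cap O_u$ is a chain of open demands in $D^s$. By Step 1, its reward is at most $\xi_s\,w(P)/\xi_r$.

Every demand of $P$ requests $r$. So this iteration dispatches at most one resource of each type in $\{r\}\cup N(r)$, and no others. By (1), it contributes at most $(1+\bar\lambda)w(P)$ to the right-hand side above. Summing over the iterations gives

$$LP(\mathcal I)\le w(S)+\sum_{d\notin S}w_dy_d\le w(S)+\frac{1+\bar\lambda}{\beta}\,w(S).\qquad∎$$

**Corollary 1.** *For every $k\ge2$, $mRmD$ with $k$ types has a $(k+1)$-approximation algorithm. Unless $NP\subseteq BPP$, it has no $(k-\epsilon)$-approximation algorithm for any $\epsilon>0$.*

*Proof.* Apply Theorems 1 and 3 to the complete graph, with $\xi=\mathbf 1$. ∎

**Remark 1.** Letting $\bar\lambda$ decrease to $\lambda$ shows that IPM has integrality gap at most $2+\lambda$. With $\beta$ times the resources, the best ratio lies between $(1+\lambda)/\beta$ and $1+(1+\lambda)/\beta$.

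### 6.2. A Common Starting Location

Suppose that all resources start at one location, and let $m_r$ be the number of type $r$. Any resource can now follow any route. Assume for the moment that every $m_r$ is positive, and put

$$a=\frac1{1+\bar\lambda/2},\qquad\mu_r=\frac{m_r}{\xi_r},\qquad a_{rs}=a\min\Big\{1,\frac{\mu_s}{2\mu_r}\Big\}.$$

**Algorithm Escort.**

1. Solve the relaxation. Independently for each type $r$, draw $m_r$ possibly empty routes by Lemma 1. Number them $1,\dots,m_r$ using a uniformly random cyclic shift.
2. Send a resource of type $r$ along route $j$ of type $r$ if $j\le am_r$.
3. For each $s\in N(r)$, also send a resource of type $s$ along this route if $j\le a_{rs}m_r$.

**Algorithm Escort Description:** A fraction $a$ of each type follows its own routes, and the remainder escorts neighboring types. By (1), the number of resources of type $s$ used is at most

$$am_s+\sum_{r\in N(s)}\frac{a\mu_s\xi_r}{2}\le am_s\Big(1+\frac{\bar\lambda}2\Big)=m_s.$$

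**Lemma 2.** *Algorithm Escort meets each demand $d$ with probability at least $(a-k^2/\min_rm_r)\,y_d$.*

*Proof.* Write $y=y_d$. Give route $j$ of type $r$ an independent uniform mark in $((j-1)/m_r,\,j/m_r]$. Consider an idealized algorithm that replaces each test $j\le a'm_r$ by the test that the mark is at most $a'$.

For each threshold $a'$, the two tests disagree for at most one $j$, and each type has at most $k$ thresholds. So the two algorithms treat the routes through $d$ differently with probability at most $yk^2/\min_rm_r$. It suffices to show that the idealized algorithm meets $d$ with probability at least $ay$.

Independently for each $r\in M_d$, a route of type $r$ contains $d$ with probability $y$, and its mark is uniform in $[0,1]$. Let $E_r$ be the event that this route exists and carries all types in $M_d$. If $M_d=\{r\}$, then $\Pr[E_r]=ay$.

Otherwise, let $r$ and $s$ have the smallest and second smallest values of $\mu$ in $M_d$. Then $\Pr[E_r]=ya_{rs}$ and $\Pr[E_s]=ya_{sr}$. If $\mu_s\ge2\mu_r$, then $a_{rs}=a$ and we are done. So assume $\mu_s<2\mu_r$, which gives

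$$a_{rs}+a_{sr}=\frac a2\Big(\frac{\mu_s}{\mu_r}+\frac{\mu_r}{\mu_s}\Big)\ge a.$$

*Case 1: every other $t\in M_d$ has $\mu_t\ge2\mu_r$.* Then $a_{rt}=a$ for these types. So $d$ is also met when its route of type $r$ has a mark in $(a_{rs},a]$ and its route of type $s$ has a mark in $(a_{sr},a]$. This event is disjoint from $E_r\cup E_s$. The total probability is at least

$$y(a_{rs}+a_{sr})-y^2a_{rs}a_{sr}+y^2(a-a_{rs})(a-a_{sr})=ay+(a_{rs}+a_{sr}-a)(y-ay^2)\ge ay.$$

*Case 2: some third type $t\in M_d$ has $\mu_t<2\mu_r$.* Then $\Pr[E_t]=ya_{tr}\ge ay/4$. The graph $G$ contains a triangle, so $\bar\lambda\ge2$ and $z:=ay\le1/2$. The probability that none of $E_r,E_s,E_t$ occurs is at most

$$\Big(1-\frac z2\Big)^2\Big(1-\frac z4\Big)=1-z+\frac z4\Big(z-\Big(1-\frac z2\Big)^2\Big)\le1-z.\qquad∎$$

**Theorem 4.** *For every fixed $G$ and $\epsilon>0$, there is a deterministic $(1+\lambda/2+\epsilon)$-approximation algorithm for $G$-instances with a common starting location.*

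*Proof.* Fix $\gamma\in(0,1)$ and let $B=\lceil k^2/(a\gamma)\rceil$. Order the types so that $m_1\le\dots\le m_k$, and put $n_j=m_1+\dots+m_j$. Let $j\ge0$ be the least index with $m_{j+1}\ge B(1+n_j)$, or let $j=k$ if there is none. By induction, $1+n_j\le(B+1)^j$, which is a constant.

Let $D_1$ be the set of demands that request one of the first $j$ types, and let $D_2=D\setminus D_1$. Write $OPT_1$ and $OPT_2$ for their contributions to an optimal solution.

Solve the problem on $D_1$ exactly, ignoring requests for the later types. A dynamic program does this in polynomial time: it scans demands by start time and stores the last position of each of the $n_j$ resources. Then send one resource of every later type along each of the $n_j$ routes. This earns at least $OPT_1$.

Each type $r>j$ retains $m_r-n_j\ge\max\{B,(1-\gamma)m_r\}$ resources. With these resources, the relaxation on $D_2$ has value at least $(1-\gamma)OPT_2$, by scaling the optimal solution. Run Algorithm Escort on $D_2$ with the later types only. By Lemma 2, its expected reward is at least $(1-\gamma)^2a\,OPT_2$.

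Since $k$ is fixed, there are only polynomially many random outcomes, and we take the best. Finally, choose $\gamma$ and $\bar\lambda-\lambda$ sufficiently small. ∎

## 7. Extension

Baxter et al. (2022) suggested allowing a demand to request several units of a type. Let demand $d$ request $b_d^r$ resources of each type $r\in M_d$, where $1\le b_d^r\le b_r$. Call $d$ open if it is unserved and is reached by at least $b_d^r$ free resources of each type $r\in M_d$.

In Step 2 of Algorithm Greedy, scan $P$ in order and add free resources to the team whenever the current demand needs more. This is possible because each demand of $P$ was open, and earlier team members reach all later demands. The team has at most $b_s$ members of type $s$.

**Theorem 5.** *Suppose that $\xi>0$ and $\sum_{s\in\{r\}\cup N(r)}b_s\xi_s\le\rho\,\xi_r$ for all $r$. Then the modified algorithm is a $(1+\rho)$-approximation algorithm, for arbitrary starting locations.*

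*Proof.* Fix an optimal solution with routes $P_u$, and define $S$ and $O_u$ as in the proof of Theorem 3. Suppose that the optimal solution meets $d\notin S$. Then $d$ stays open while all resources that serve it in that solution are free. The first of them to be dispatched therefore has $d\in P_u\cap O_u$. Hence $OPT\le w(S)+\sum_uw(P_u\cap O_u)$. As before, an iteration that chooses $P$ contributes at most $\rho\,w(P)$ to the sum. ∎

One may take $\rho$ arbitrarily close to the spectral radius of $(I+A)\operatorname{diag}(b)$.

## 8. Conclusions

For every request graph with an edge, the best approximation ratio for $mRmD$ lies between $1+\lambda$ and $2+\lambda$, unless $NP\subseteq BPP$. The upper bound needs only longest-path computations. The lower bound needs only requests for one or two types. With a common starting location, the threshold is exactly $1+\lambda/2$ under the Small-Set Expansion Hypothesis.

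We have not closed the additive gap of one for arbitrary starting locations, and we conjecture that the lower bound is the true threshold. Our hard instances use general metrics, so better ratios may be possible in the plane or on road networks.

## Appendix A: Proofs of Theorems 1 and 2

We refer to Theorem 1 as Case I and to Theorem 2 as Case II. By passing to a component with largest eigenvalue $\lambda$, we assume that $G$ is connected and has $k\ge2$ vertices.

### A.1. A Forest Lemma

Let $\Gamma$ be the multigraph union of matchings $I_1,\dots,I_N$ on a vertex set $V$. Parallel edges form a cycle of length two. A subgraph of $\Gamma$ is *$(K,g)$-clean* if:

- each of its vertices has degree at most $K$ in $\Gamma$;
- it has no cycle with at most $g$ edges;
- none of its paths with at most $g$ edges contains two edges of the same matching.

**Lemma 3.** *For all positive integers $C,K,T$ and every $\gamma>0$, there is an $\eta>0$ such that for every $Q\ge C$ there is a $g$ with the following property.*

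*Let $|V|\le Qn$. Let $\mathcal X$ be a family of subsets of $V$, each of size at most $Cn$, that is closed under taking subsets. Let $I_1,\dots,I_N$ be independent random matchings on $V$. Suppose that, for each $X\in\mathcal X$, each $I_j$ always has at most $T$ edges inside $X$, and has an edge inside $X$ with probability at most $\eta n/N$.*

*Then, with probability at least $1-2^{-n}$, every $(K,g)$-clean subgraph with vertex set in $\mathcal X$ can be made a forest by deleting at most $\gamma n$ edges.*

It is essential below that $\eta$ does not depend on $Q$.

*Proof.* Put $c=\gamma2^{-T-1}/T$ and $\eta=(c/e)\,2^{-(2+KC)/c}$. Given $Q$, choose an integer $\kappa$ with $(eQ\kappa/C)^{C/\kappa}\le2$. Put $g=2(K+1)\kappa$ and $z=\lceil cn\rceil$. Suppose that a clean subgraph $\Gamma'$ violates the conclusion.

*Step 1: forming clusters.* Components of $\Gamma'$ with fewer than $\kappa$ vertices are trees. Partition each other component into connected *clusters* with between $\kappa$ and $(K+1)\kappa$ vertices. To do so, root a spanning tree and repeatedly remove a deepest subtree with at least $\kappa$ vertices. Each such subtree has at most $K\kappa$ vertices. Add any final remainder to the last subtree removed.

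Each cluster induces a tree in $\Gamma'$. Deleting the edges between different clusters therefore leaves a forest. So there are more than $\gamma n$ such *cross edges*.

*Step 2: separating the matchings.* Keep each cluster independently with probability $1/2$. Call a cross edge from $I_j$ *exposed* if both its clusters are kept and no kept cluster contains an edge of $\Gamma'$ from $I_j$.

A cross edge and its two clusters form a tree with fewer than $g$ edges. By cleanness, these two clusters contain no edge of $\Gamma'$ from $I_j$. At most $T-1$ other clusters contain one. So the edge is exposed with probability at least $2^{-T-1}$.

Some outcome therefore has at least $2^{-T-1}\gamma n$ exposed edges, and these come from at least $z$ different matchings. Let $J$ index $z$ of these matchings, and let $X$ be the union of the kept clusters. Let $\Gamma_{-J}$ be the union of the matchings outside $J$. Then:

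1. $X\in\mathcal X$, every vertex of $X$ has degree at most $K$ in $\Gamma_{-J}$, and every component of $\Gamma_{-J}[X]$ has at least $\kappa$ vertices.
2. Every $I_j$ with $j\in J$ has an edge inside $X$.

*Step 3: the union bound.* Fix $J$ and condition on the matchings outside $J$. We count the sets $X$ with Property 1. Choose one root in each component of $\Gamma_{-J}[X]$. There are at most $Cn/\kappa$ roots, so there are at most $(eQ\kappa/C)^{Cn/\kappa}\le2^n$ possible root sets.

Search $\Gamma_{-J}[X]$ from the roots. For each edge of $\Gamma_{-J}$ at a discovered vertex, record whether its other end lies in $X$. The roots and at most $KCn$ bits determine $X$. So there are at most $2^{(1+KC)n}$ candidates.

By independence, each candidate has Property 2 with probability at most $(\eta n/N)^z$. Summing over $J$, the failure probability is at most

$$2^{(1+KC)n}\binom Nz\Big(\frac{\eta n}N\Big)^z\le2^{(1+KC)n}\Big(\frac{e\eta}c\Big)^{cn}=2^{-n}.\qquad∎$$

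### A.2. Templates

A *template* gives each type $r$ a number $L_r$ of levels and the following integer data:

- multiplicities $c_{r,i}\ge1$ and opening rewards $o_{r,i}\ge0$, for $1\le i\le L_r$;
- prices $p_{r,0}>p_{r,1}>\dots>p_{r,L_r}\ge0$.

Put $\delta_{r,i}=p_{r,i-1}-p_{r,i}$, and define

$$W=\sum_{\{r,s\}\in E(G)}\ \sum_{i=1}^{L_r}\sum_{j=1}^{L_s}\min\{c_{r,i},c_{s,j}\}\min\{\delta_{r,i},\delta_{s,j}\},$$

$$Y=W+\sum_{r,i}c_{r,i}(o_{r,i}+p_{r,i}),\qquad Z=\sum_{r,i}c_{r,i}(o_{r,i}+p_{r,i-1}).$$

Up to scaling and a small error, $Y$ and $Z$ will be the yes and no values.

**Lemma 4.** *Let $\epsilon>0$.*

*(I) There is a template with all $o_{r,i}=0$ and $Y/Z\ge1+\lambda-\epsilon$.*

*(II) There is a template in which $o_{r,i}+p_{r,i-1}$ does not depend on $i$ and $Y/Z\ge1+\lambda/2-\epsilon$.*

*Proof.* Let $\xi>0$ be the unit Perron eigenvector of $G$, and put $\nu_r=\lceil\nu\xi_r\rceil$. As $\nu\to\infty$,

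$$\nu^{-2}\sum_r\nu_r^2\to1,\qquad\nu^{-2}\sum_{\{r,s\}\in E(G)}\nu_r\nu_s\to\frac\lambda2.$$

For (I), first allow real data. Fix an integer $B$ and take

$$L_r=B\nu_r,\qquad c_{r,i}=e^{i/\nu_r},\qquad p_{r,i}=\nu_re^{-i/\nu_r}.$$

Then $\delta_{r,i}\ge e^{-i/\nu_r}$, so each term of $W$ is at least $e^{-|i/\nu_r-j/\nu_s|}$. Passing from Riemann sums to integrals gives

$$\liminf_{\nu\to\infty}\frac W{\nu^2}\ge\frac\lambda2\int_0^B\!\!\int_0^Be^{-|x-x'|}\,dx\,dx'\ge\lambda(B-1).$$

Both $(Y-W)/\nu^2$ and $Z/\nu^2$ tend to $B$. So $Y/Z>1+\lambda-\epsilon$ when $B$, and then $\nu$, is large. The ratio is continuous in $c$ and $p$ and is unchanged when either is scaled. We may therefore make both integral.

For (II), take $L_r=\nu_r$, $c_{r,i}=1$, $p_{r,i}=\nu_r-i$, and $o_{r,i}=i-1$. Then

$$Z=\sum_r\nu_r^2,\qquad Y=\sum_{\{r,s\}\in E(G)}\nu_r\nu_s+\sum_r\nu_r(\nu_r-1),$$

and $Y/Z\to1+\lambda/2$. ∎

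### A.3. Construction of the Instance

Fix a template for the case at hand with $Y/Z>\alpha\beta$. Put $L=\max_rL_r$, $H=2Lk+1$, and $\delta_{\max}=\max_{r,i}\delta_{r,i}$.

**Classes and cells.** Identify $R$ with $\{0,\dots,k-1\}$. A *class* is a pair $(\sigma,i)$, where $\sigma$ is a permutation of $R$ and $1\le i\le L_{\sigma(0)}$. It has type $\sigma(0)$, level $i$, multiplicity $c_{\sigma(0),i}$, and the parity of $\sigma$.

For $1\le h<k$, let $\sigma^h$ be $\sigma$ with the entries in positions $0$ and $h$ exchanged. When $\{\sigma(0),\sigma(h)\}\in E(G)$, each unordered pair of classes $\{(\sigma,i),(\sigma^h,j)\}$ is a *cell*. Its *time* is $2Lh+i+j$, and $c^*$ denotes the smaller of its two multiplicities. We note three facts.

- A cell consists of one even and one odd class.
- Each edge of $G$, with a level for each end, gives exactly $(k-1)!$ cells.
- A class lies in at most $kL$ cells. Their times lie strictly between $1$ and $H$ and increase lexicographically with $(h,j)$.

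**Constants.** Choose the following in order.

1. Choose $\gamma\in(0,1/70)$ with $(1-70\gamma)Y>\alpha(\beta Z+\gamma\delta_{\max})$.
2. Put $\Lambda=\lceil\gamma^{-3}\rceil$, $K=\lceil4\Lambda kL/\gamma\rceil$, and $T=\beta(K+1)^H$.
3. Put $C=\beta L(k-1)!\sum_{r,i}c_{r,i}$ and $C'=2\Lambda\sum_{\text{cells}}c^*$.
4. Take $\eta$ from Lemma 3, and choose $0<\theta\le\gamma$ with $\theta\max\{T^2,36C^2\}\le\eta/C'$.
5. Take $q$ (Case I) or $\zeta$ (Case II) for this $\theta$ from Section 5. Put $Q=2qC$ or $Q=C/\zeta$, respectively, and take $g$ from Lemma 3.
6. Choose an integer $t\ge g(2\Lambda kL)^g/\gamma$.

**Tracks and tests.** Each class contains *bundles*, and each bundle contains *tracks*. They inherit the type and level of the class. A *test* of a cell consists of one bundle from each of its classes and a matching between their tracks. All tests are drawn independently.

*Case I.* The input is a 2-to-1 game with constraint multiset $\mathcal E$ and no isolated variables. Put $n=t|\mathcal E|$. In an even class of multiplicity $c$, each left variable $v$ has $ct\deg(v)$ bundles, each with one track per label. Odd classes use the right variables in the same way. A class thus has $cn$ bundles. Each bundle has its own starting location, holding one resource of its type.

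Write each constraint as a disjoint union of two matchings between labels. Each cell receives $2\Lambda c^*n$ tests. A test picks a uniform constraint, a uniform one of its two matchings, and a uniform bundle for each of its two variables.

*Case II.* The input is a regular graph on $U$. We may assume that $\zeta|U|$ is an integer and is at least two. Put $n=t\zeta|U|$. In a class of multiplicity $c$, each vertex has $ct$ bundles, each with a single track. The class contributes $cn$ resources of its type to the common starting location.

Each cell receives $\Lambda c^*n/\zeta$ tests. A test picks a uniform ordered pair of adjacent vertices. It joins a uniform bundle of the first vertex in the even class to a uniform bundle of the second in the odd class.

In both cases, the following holds within each cell.

> **(P1)** A given bundle lies in at most $2\Lambda$ tests in expectation. A given pair of bundles lies in at most $2\Lambda/t$ tests in expectation.

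Let $\Gamma$ be the union of the matchings of all tests, a multigraph on the tracks. Let $\bar\Gamma$ be the multigraph on the bundles with one edge per test. *Discard* a test if it contains a bundle of degree more than $K$ in $\bar\Gamma$, or if it lies on a cycle of $\bar\Gamma$ with at most $g$ edges.

**Demands.** A track of type $r$ and level $i$ carries two demands that request only $r$. Its *opening demand* has time $1$ and reward $o_{r,i}$. Its *closing demand* has time $H$ and reward $p_{r,i}$.

Each edge of a surviving test gives a *joint demand*, which lies on both of its tracks and has the time of its cell. If the tracks have types $r,s$ and levels $i,j$, the demand requests $\{r,s\}$ and has reward $\min\{\delta_{r,i},\delta_{s,j}\}$.

**Travel times.** Draw an arc from $d$ to $d'$ if they lie on a common track and $d$ has strictly smaller time. Give starting locations time $0$. In Case I, draw arcs from each starting location to the opening demands of its bundle. In Case II, draw arcs from the starting location to all opening demands.

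Put $F=H+2$. Each demand has its own location, starts at $F$ times its time, and has duration one. An arc with time difference $z$ becomes a two-way road of length $Fz-1$. Let $f$ be the shortest-path metric, truncated at $FH+1$.

Consider two nodes with time difference $z$, where $1\le z\le H$. A directed path between them has length at most $Fz-1$. A walk that uses some arc backward has length at least $(F-1)(z+2)>Fz$. Hence both $\prec$ and reaching are given exactly by directed paths. The construction takes randomized polynomial time.

**Lemma 5.** *Suppose that $d\prec d'$, that both request $r$, and that their tracks of type $r$ differ. Then the track of $d'$ has the larger level.*

*Proof.* We assign each demand a vector $\ell\in\{0,1,\dots,\infty\}^R$. For a demand on a track of class $(\sigma,i)$, put $\ell_{\sigma(0)}=i$. The other coordinates are $0$ for an opening demand and $\infty$ for a closing demand. For a joint demand in the cell $\{(\sigma,i),(\sigma^h,j)\}$, put

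$$\ell_{\sigma(h')}=\infty\ \ (0<h'<h),\qquad\ell_{\sigma(h)}=j,\qquad\ell_{\sigma(h')}=0\ \ (h'>h).$$

Both tracks of a joint demand give it the same vector. Since cells are ordered lexicographically along a track, no coordinate decreases along an arc. An arc that leaves the joint demand above along its track of class $(\sigma,i)$ strictly increases coordinate $\sigma(h)$.

Let $v$ be the track of type $r$ containing $d$. A directed path from $d$ to $d'$ has an arc from a demand on $v$ to a demand not on $v$. This arc leaves a joint demand along its other track. So it raises coordinate $r$ above the level of $v$. ∎

### A.4. The Yes Case

**Lemma 6.** *In the yes case, $OPT(\mathcal I)\ge(k-1)!\,n\,(1-70\gamma)Y$ with probability at least $0.9$.*

*Proof.* In Case I, fix a labeling of value at least $1-\theta$, and call the track of the chosen label in each bundle *good*. In Case II, fix a set $S$ of $\zeta|U|$ vertices with $\Phi(S)\le\theta$, and call the tracks of its vertices good. A class of multiplicity $c$ has $cn$ good tracks.

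Call a test good if its matching joins two good tracks. In Case I, this requires a satisfied constraint and the correct one of its two matchings. The following holds within each cell in both cases.

> **(P2)** The expected number of good tests is at least $(1-\gamma)\Lambda c^*n$. The expected number at a given good track is at most $\Lambda$.

Fix a cell and condition on the outcome of one good test. We bound three events, using the independence of the other tests.

- *One of its bundles lies in at least $K$ other tests.* By (P1) and Markov's inequality, this has probability at most $4\Lambda kL/K\le\gamma$.
- *Other tests join its bundles by a path with fewer than $g$ edges.* By (P1), the expected number of such paths is at most $\sum_{j=1}^{g-1}(2\Lambda kL)^{j-1}\cdot2\Lambda/t\le\gamma$.
- *One of its two good tracks lies in more than $(1+\gamma)\Lambda$ other good tests of the cell.* Each count is binomial with mean at most $\Lambda$. By Chebyshev's inequality, the probability is at most $2/(\gamma^2\Lambda)\le2\gamma$.

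Take the good tests for which none of these events occurs. They survive, and they form a bipartite multigraph on the good tracks with maximum degree at most $(1+2\gamma)\Lambda$. By König's edge-coloring theorem, it has a matching of expected size at least

$$\frac{(1-\gamma)(1-4\gamma)}{1+2\gamma}\,c^*n\ge(1-7\gamma)\,c^*n.$$

The size of this matching never exceeds $c^*n$.

Place one resource on each good track. It serves the opening demand, the closing demand, and the matched joint demands on that track. These have distinct times, so they form a route. If every matching had size $c^*n$, the reward would be $(k-1)!\,nY$. The shortfall is nonnegative and has expectation at most $7\gamma(k-1)!\,nW$. Markov's inequality completes the proof. ∎

### A.5. The No Case

**Lemma 7.** *In the no case, $OPT(\beta\mathcal I)\le(k-1)!\,n\,(\beta Z+\gamma\delta_{\max})$ with probability at least $0.9$.*

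*Proof.* Let $\mathcal X$ be the family of sets of at most $Cn$ tracks that contain at most $T$ tracks of each bundle.

*Step 1: Lemma 3 applies.* There are at most $Qn$ tracks. Fix $X\in\mathcal X$ and a cell. A test has at most $T$ edges inside $X$. Let $\pi$ be the probability that it has at least one, and let $N$ be the total number of tests.

In Case I, label each variable at random as follows. Pick a uniform bundle of that variable in the appropriate class of the cell. Then pick the label of a uniform track of $X$ in that bundle, or any label if there is no such track. The expected value of this labeling is at least $\pi/T^2$. Since $N=C'n$, we get $\pi\le T^2\theta\le\eta n/N$.

In Case II, put $m=\zeta|U|$. Let $\phi(v)$ and $\phi'(v)$ be the fractions of the tracks of $v$ that lie in $X$, in the even and odd class respectively. Each function takes values in $[0,1]$ and sums to at most $Cm$. Moreover, $\pi$ is the mean of $\phi(v)\phi'(v')$ over ordered adjacent pairs.

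Under these constraints, this bilinear form is maximized by indicators of two sets of size at most $Cm$. Split their union into at most $6C$ blocks of size at most $\lfloor m/2\rfloor$. Any two blocks lie in a set of exactly $m$ vertices. Such a set contains at most a fraction $\theta\zeta$ of the ordered adjacent pairs. Since $N\le C'n/\zeta$, we get $\pi\le36C^2\theta\zeta\le\eta n/N$.

So the conclusion of Lemma 3 holds with probability at least $1-2^{-n}\ge0.9$. Assume that it holds, and fix any solution of $\beta\mathcal I$.

*Step 2: the met joint demands almost form a forest.* A resource of type $r$ *visits* the tracks of type $r$ that contain the demands on its route. Let $X$ be the set of all visited tracks. By Lemma 5, a resource visits at most one track per level. Hence $|X|\le Cn$.

In Case I, every arc increases time. So a resource visits only bundles within $H$ surviving tests of its own bundle. A bundle is therefore visited by at most $\beta(K+1)^H=T$ resources, each using one of its tracks. In Case II, a bundle has only one track. Thus $X\in\mathcal X$ in both cases.

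The met joint demands and their end tracks form a subgraph $\Gamma'$ of $\Gamma[X]$. Its vertices have degree at most $K$ in $\Gamma$, because their bundles lie in surviving tests. Tests are matchings, so a path or cycle of $\Gamma'$ projects to a non-backtracking walk of surviving tests in $\bar\Gamma$. Such a walk with at most $g$ edges repeats no bundle. Hence $\Gamma'$ is $(K,g)$-clean.

Delete at most $\gamma n$ edges to make $\Gamma'$ a forest. This loses reward at most $\gamma n\delta_{\max}$.

*Step 3: prices pay for the rest.* Root each tree and assign each edge to its child end. A track of type $r$ and level $i$ receives at most one edge, of reward at most $\delta_{r,i}$. Charge this reward to a resource that visits the track. Charge each met opening or closing demand to a resource that serves it.

Suppose that a resource of type $r$ visits levels $i_1<\dots<i_b$. Only its first demand can be an opening demand, and only its last can be a closing demand. Its charge is therefore at most

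$$o_{r,i_1}+\sum_{i=i_1}^{i_b}\delta_{r,i}+p_{r,i_b}=o_{r,i_1}+p_{r,i_1-1}.$$

Let $i_0$ be the level of the class that contributed this resource. In Case I, the opening rewards are zero. Also $i_1\ge i_0$ by Lemma 5, since every directed path from its starting location begins with an opening demand of level $i_0$. In Case II, the bound does not depend on $i_1$.

In both cases the charge is at most $o_{r,i_0}+p_{r,i_0-1}$. Summing over all resources gives $\beta(k-1)!\,nZ$. ∎

### A.6. Completing the Proofs

By the choice of $\gamma$, the bound in Lemma 6 is more than $\alpha$ times the bound in Lemma 7. An $(\alpha,\beta)$-approximation algorithm would therefore distinguish the yes and no cases with probability at least $0.9$. The constructed instance is a $G$-instance with $|M_d|\le2$, and in Case II it has a single starting location. This proves Theorems 1 and 2. ∎
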